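# Oracle Inference Without the Oracle Property: Differencing Out Latent Groups in Short Panels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Least squares on estimated group memberships is biased in short panels. This paper shows that the bias can be removed entirely when the errors have the same distribution in every period. That distribution may depend arbitrarily on the group and the covariates, and serial dependence is unrestricted. With $G$ latent groups, an alternating sum over $G+1$ periods differences out the grouped effects without classifying any unit. For every such error distribution and almost every value of the group effects and shares, the resulting moments identify the slopes, the demeaned group paths and the shares. They also identify the misclassification matrix of a proxy-based classifier, with no validation data. The identification result fails with $G$ or fewer periods. I construct an estimator that is $\sqrt n$-normal and correctly centered even when misclassification does not vanish. If the noise does vanish, however slowly, the same estimator is asymptotically equivalent to the within estimator that knows the true groups.

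**JEL Classification:** C13, C14, C23, C38.

**Key words:** Grouped Fixed-Effects, Misclassification, Time Homogeneity, Finite Mixtures, Oracle Efficiency.

## 1 Introduction

Grouped panel models are usually estimated by assigning units to groups and treating the assignments as data (Bonhomme and Manresa, 2015; Su, Shi and Phillips, 2016). The justification is the oracle property, under which classification errors are too rare to affect the limit distribution. In a short panel they are not rare, and the estimator converges to a pseudo-true value.

González-Casasús (2026) quantifies the damage. Misclassification rates of order $n^{-1/2}$ already shift the limit distribution of the slopes. He restores coverage by widening confidence intervals according to bounds on those rates, which the researcher must supply. He can remove the bias given a validation sample, or given an external proxy whose error rates equal those of a residual-based classifier. Classifiers that partition the regressor space are not covered. His analysis raises a basic question: can the panel itself reveal how much misclassification there is, and undo its effects?

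I show that it can, provided there are more periods than groups. The main assumption is time homogeneity: given the covariates and the group, the error has the same marginal distribution in every period. This condition is standard in models with individual effects (Manski, 1987; Chernozhukov, Fernández-Val, Hahn and Newey, 2013; Khan and Tamer, 2026). It is implied by the spherical symmetry under which González-Casasús (2026) computes the bias of residual-based classifiers.

The argument rests on a generalization of first differencing. With one group, comparing two periods removes the unknown error distribution. With $G$ groups, an alternating sum over $G+1$ periods has mean zero for every unit, whichever group it belongs to. Three results follow.

First, the model is globally identified when $T\ge G+1$. The theorem holds for every error distribution, outside a null set of group effects and shares. It needs no moments, no instrument and no lower bound on classification accuracy. Misclassification matrices are identified as a consequence.

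Second, the threshold is sharp. If $T\le G$ and $G\ge3$, there are smooth, serially independent errors for which the slopes are not even locally identified. This happens for almost every value of the group effects and at arbitrarily small noise levels.

Third, removing the bias costs nothing asymptotically when noise is small. One estimator gives asymptotically exact confidence intervals at fixed noise levels, and matches the infeasible oracle along every sequence of vanishing noise levels. The misclassification rate need not be $o(n^{-1/2})$, as oracle asymptotics require, or $O(n^{-1/2})$, as local asymptotics require.

Several recent papers relax perfect classification in other ways. Dzemski and Okui (2021) allow misclassification that is too small to affect the convergence rate. Langevin (2026) combines parametric components with a consistent classifier. Akgün and Okui (2025) test hypotheses about parameters defined by the estimated partition, and Nishi and Okui (2026) treat unit-specific coefficients. One can also regard grouped effects as interactive effects and estimate the slopes at fixed $T$ under rank conditions on the factor structure (Holtz-Eakin, Newey and Rosen, 1988; Ahn, Lee and Schmidt, 2013). That route recovers only the span of the group paths and does not in general attain the oracle variance.

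The results also contribute to the theory of nonparametric mixtures. Identification there usually relies on conditional independence or Markov restrictions across measurements (Hall and Zhou, 2003; Hu, 2008; Allman, Matias and Rhodes, 2009; Kasahara and Shimotsu, 2009), or on a common symmetric shape (Hunter, Wang and Hettmansperger, 2007). I use neither. The closest antecedent is Kitamura and Laage (2018), who exploit the fact that a covariate shifts different components by different amounts. Time plays that role here. They take limits of Laplace and Fourier transforms and restrict the error distributions accordingly, whereas my argument is algebraic.

Other ingredients have precedents too. Astronomers separate shifted unknown spectra frequency by frequency (Hadrava, 1995), and the removal of an infinite-dimensional nuisance parameter is in the spirit of Bonhomme (2012). To my knowledge, the sharp threshold for this model and the construction that reproduces the oracle are new.

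Section 2 introduces the model and the differencing device. Section 3 studies identification, Section 4 develops inference, and Section 5 concludes. Proofs and an extension to group-specific slopes are in the Appendix.

## 2 Grouped Panel Data Model

Consider
$$y_{it}=\alpha_{g_it}+x_{it}'\beta+\epsilon_{it},\qquad i\in[n],\ t\in[T],$$
where $[n]=\{1,\dots,n\}$. Units are i.i.d., the membership $g_i\in[G]$ is latent, and $G\ge2$ and $T$ are fixed. Stacking periods gives $y_i=\alpha_{g_i}+x_i'\beta+\epsilon_i$, where $x_i$ is $K\times T$.

Write $m_{ig}=\mathbb 1\{g_i=g\}$, $\pi_g=\mathbb P(g_i=g)$ and $\pi_g(x)=\mathbb P(g_i=g\mid x_i=x)$. Let $M=I_T-\mathbf 1\mathbf 1'/T$. The imaginary unit is $\mathrm i$, and exponentials of vectors are taken entrywise.

**Assumption 1**

*(a) Given $(x_i,g_i)$, the errors $\epsilon_{i1},\dots,\epsilon_{iT}$ have the same marginal distribution.*

*(b) $\pi_g(x_i)>0$ almost surely for every $g$.*

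*(c) For every $b\neq0$, the vector $Mx_i'b$ is not almost surely constant.*

Part (a) allows skewness, heavy tails, heteroskedasticity across units and any serial dependence. It excludes error variances that change over time and, in general, lagged outcomes as regressors. Part (b) is an overlap condition, and part (c) rules out regressors absorbed by unit and period effects.

The error may contain an individual effect correlated with $(x_i,g_i)$, so the level of each path is a normalization. The parameter of interest is
$$\theta_0=(M\alpha_1,\dots,M\alpha_G,\beta).$$

To see how groups can be differenced out, take $G=2$ and $T=3$, with paths $(0,0,0)$ and $(d_1,d_2,d_3)$. Let $u=y_i-x_i'\beta$. For a bounded function $k$, consider
$$k(u_1+d_3)-k(u_1+d_2)+k(u_2+d_1)-k(u_2+d_3)+k(u_3+d_2)-k(u_3+d_1).$$
In the first group the six expectations cancel in pairs. In the second group they cancel in different pairs. The sum has mean zero in both.

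In general, let $a$ be a $G\times T$ array of candidate paths $a_1,\dots,a_G$, and let $S=(t_0,\dots,t_G)$ be a list of distinct periods. Define
$$\Delta_S[k](u;a)=\sum_\rho\operatorname{sgn}(\rho)\,k\Big(u_{\rho(0)}+\sum_{h=1}^Ga_{h\rho(h)}\Big).\tag{1}$$
The sum runs over bijections $\rho:\{0,\dots,G\}\to S$, with signs taken relative to $h\mapsto t_h$.

**Proposition 1** *Suppose Assumption 1(a) holds and $Ma_g=M\alpha_g$ for all $g$. For every bounded measurable $k$,*
$$\mathbb E\big[\Delta_S[k](y_i-x_i'\beta;a)\mid x_i,g_i\big]=0.$$

I use two choices of $k$. A localized linear function reproduces the oracle in Section 4.2. The choice $k(v)=e^{\mathrm isv}$ delivers identification. It turns (1) into $D_S(e^{\mathrm isu};a,s)$, where
$$D_S(v;a,s)=\det\big[v_t,\ e^{\mathrm isa_{1t}},\dots,e^{\mathrm isa_{Gt}}\big]_{t\in S},\qquad v\in\mathbb C^T.$$

## 3 Identification

### 3.1 More Periods than Groups

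Let $T\ge G+1$. An argument based on one-period distributions must exclude some coincidences. For example, if two groups have equal conditional shares and identical error distributions, exchanging their effects in one period leaves all those distributions unchanged.

Write $\langle N,a\rangle=\sum_{g,t}N_{gt}a_{gt}$ and define
$$\operatorname{gap}(a)=\min\big\{|\langle N,a\rangle|:\ N\in\{-2,\dots,2\}^{G\times T},\ N\neq0,\ \text{each column of }N\text{ sums to }0\big\}.$$
Call $a$ *regular* if $\operatorname{gap}(a)>0$ and $Ma_1,\dots,Ma_G$ are affinely independent. Almost every array is regular. Adding a common vector to all paths preserves regularity.

A *trigonometric polynomial* is a finite sum $\sum_jc_je^{\mathrm i\lambda_js}$ with complex coefficients and real frequencies $\lambda_j$. Let $\varphi_g(s|x)=\mathbb E[e^{\mathrm is\epsilon_{it}}\mid x_i=x,g_i=g]$. Let $\Lambda_g(S)$ be the set of numbers $\sum_{t\in S}\alpha_{h(t)t}$, where $h:S\to[G]$ is onto and takes the value $g$ twice.

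**Assumption 2** *The array $\alpha$ is regular. For almost every $x$, the identity*
$$\sum_{g=1}^G\pi_g(x)\varphi_g(s|x)P_g(s)=0\quad\text{for all }s\tag{2}$$
*implies $P_1=\dots=P_G=0$ in each of the following cases:*

*(a) every $P_g$ is a sum of at most $(G+1)!$ terms of the form $\pm e^{\mathrm i\lambda s}$;*

*(b) for some $S$, every $P_g$ is a trigonometric polynomial with frequencies in $\Lambda_g(S)$.*

Case (a) yields global identification and case (b) a nonsingular Jacobian. Although the assumption involves the error distributions, it excludes none of them.

**Proposition 2** *Let $T\ge G+1$ and let Assumption 1 hold.*

*(a) Fix any conditional law of $(x_i,\epsilon_i)$ given $g_i$. Assumption 2 holds for Lebesgue-almost every $(\alpha,\pi)$, where $\pi$ ranges over the simplex.*

*(b) Suppose $\varphi_g$ does not depend on $g$. Assumption 2 holds if $\alpha$ is regular and, almost surely, $\sum_gn_g\pi_g(x_i)\neq0$ for all integers $n_g$ with $0<\max_g|n_g|\le(G+1)!$.*

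Part (b) covers, with probability one over the simulated paths, the panel design in Section 5.2 of González-Casasús (2026).

**Theorem 1** *Let $T\ge G+1$ and let Assumptions 1 and 2 hold. Consider any model with at most $G$ groups that satisfies Assumption 1(a) and generates the same law of $(y_i,x_i)$. It has exactly $G$ groups. Up to relabeling, it has the same $\theta_0$, the same shares $\pi_g(x)$, and the same distribution of each $y_{it}$ given $(x_i,g_i)$.*

The competing model need not satisfy Assumption 2. The group distributions may overlap so heavily that no classifier is accurate. Covariates need not predict membership, and may be absent altogether.

Theorem 1 supplies a substitute for validation data. Consider $\theta=(\theta_1,\dots,\theta_G,b)$ with affinely independent $\theta_g\perp\mathbf 1$, and let $u_i(b)=y_i-x_i'b$. Define the *pseudo-labels*
$$\tilde m_i(\theta)=\underset{m\in\mathbb R^G:\ \sum_gm_g=1}{\arg\min}\ \Big\|Mu_i(b)-\sum_gm_g\theta_g\Big\|^2.$$
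Their entries may be negative.

**Corollary 1** *Let the conditions of Theorem 1 hold.*

*(a) If a classifier $\hat g_i$ satisfies $\mathbb E[M\epsilon_i\mid\hat g_i]=0$, then*
$$\mathbb P(\hat g_i=h,\ g_i=g)=\mathbb E\big[\mathbb 1\{\hat g_i=h\}\,\tilde m_{ig}(\theta_0)\big].$$

*(b) Suppose the errors are known to be serially independent given $(x_i,g_i)$, or known to be spherically symmetric given $(x_i,g_i)$. Then the law of $(y_i,x_i,g_i)$ is identified. So is the misclassification matrix of every classifier that is a function of $(y_i,x_i)$.*

Part (a) applies to any function of the regressors and external proxies, provided the errors are integrable and time homogeneous given both. It includes classifiers that partition the regressor space, and text-based labels whose mistakes depend on the covariates. Part (b) covers residual-based classification rules.

### 3.2 No More Periods than Groups

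**Theorem 2** *Let $T\le G$. Suppose $x_i$ is bounded and the shares $\pi_g(x)$ are bounded away from zero. There is a smooth, positive, symmetric density $f$, with finite moments up to any prescribed order, that has the following property. Let $\epsilon_{it}/\sigma$ be i.i.d. with density $f$, independently of $(x_i,g_i)$.*

*If $G\ge3$, then for almost every $\alpha$ and every $\sigma>0$, all $(\alpha^*,\beta^*)$ in a neighborhood of $(\alpha,\beta)$ are observationally equivalent to $(\alpha,\beta)$ under Assumptions 1(a)-(b). If $G=2$, the same holds for almost every $\alpha$ and all sufficiently large $\sigma$.*

Thus, for each $G\ge2$, generic identification under every time-homogeneous error distribution holds **if and only if $T\ge G+1$**. Below the threshold, which includes every cross-section, a researcher needs further assumptions or an allowance for bias.

## 4 Misclassification-Free Inference

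From now on $T\ge G+1$ and $G$ is known. I embed fixed and vanishing misclassification in one framework.

**Assumption 3** *The errors are $\epsilon_i=\sigma_ne_i$, with $\sigma_n>0$ and $\sigma_n\to\sigma\in[0,\infty)$. Neither $(\alpha,\beta)$ nor the law of $(x_i,g_i,e_i)$ depends on $n$. Moreover, $\mathbb E\|x_i\|^4+\mathbb E\|e_i\|^4<\infty$, and $e_i$ has a positive density on $\mathbb R^T$ given $(x_i,g_i)$.*

In this section Assumption 2 refers to the limiting errors $\sigma e_i$. When $\sigma=0$, Proposition 2(b) applies.

Let $p_n$ be the error rate of the nearest-path classifier at the true parameters. Then $p_n\to0$ exactly when $\sigma=0$. Local misclassification corresponds to the particular sequences for which $\sqrt n\,p_n$ converges. Assumption 3 imposes no rate.

I order the groups so that $\theta_{g2}-\theta_{g1}$ increases in $g$. Regularity excludes ties at $\theta_0$. I also use orthonormal coordinates to treat $\theta$ as a vector in $\mathbb R^{G(T-1)+K}$.

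### 4.1 Estimation Without Classification

Following Bierens (1982) and Domínguez and Lobato (2004), I integrate over a continuum of instruments. Define
$$\xi_i(\theta)(S,s,z)=D_S\big(e^{\mathrm isu_i(b)};(\theta_g)_g,s\big)\,e^{\mathrm iz'\operatorname{vec}(x_i)}.$$
Regard $\xi_i(\theta)$ as an element of the real Hilbert space whose squared norm sums squared moduli over increasing lists $S$ and integrates $(s,z)$ against the standard normal law. A bar denotes a sample average and a star on an operator its adjoint. The criterion is $Q_n(\theta)=\|\bar\xi(\theta)\|^2$.

The determinant vanishes trivially when two candidate paths coincide, so such values must be avoided. Let $\Theta_j$ be the set of $\theta$ with $\|\theta\|\le j$ whose paths span a simplex of $(G-1)$-dimensional volume at least $1/j$. Let $\hat\jmath$ be the smallest positive integer $j$ with $\min_{\Theta_j}Q_n\le n^{-1/2}$. Define $\hat\theta$ as a minimizer of $Q_n$ over $\Theta_{\hat\jmath+1}$.

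**Theorem 3** *Under Assumptions 1-3, there are i.i.d. vectors $\lambda_i$, with mean zero and finite variance, such that*
$$\frac{\sqrt n}{\sigma_n}(\hat\theta-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\lambda_i+o_p(1).$$

**Corollary 2** *Suppose in addition that $\sigma_n=\sigma>0$ and that $(x_i,g_i,e_i,\hat g_i)$ are i.i.d. with a fixed law satisfying $\mathbb E[Me_i\mid\hat g_i]=0$. Then the estimators $n^{-1}\sum_i\mathbb 1\{\hat g_i=h\}\tilde m_{ig}(\hat\theta)$ of $\mathbb P(\hat g_i=h,g_i=g)$ are jointly $\sqrt n$-asymptotically normal and correctly centered.*

A classifier can therefore be audited at the parametric rate although no true label is ever observed.

### 4.2 Recovering the Oracle

Because Assumption 1 allows individual effects, the appropriate oracle is least squares with unit effects and the true group-by-period effects:
$$\hat\theta^o=\arg\min_\theta\sum_i\|Mu_i(b)-\theta_{g_i}\|^2.$$
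It solves $\bar U^o(\theta)=0$, where
$$U_i^o(\theta)=\Big(R^o_{i1},\dots,R^o_{iG},\ x_i\sum_gR^o_{ig}\Big),\qquad R^o_{ig}=m_{ig}\big(Mu_i(b)-\theta_g\big).\tag{3}$$
Its population Hessian $H$ is the matrix of the quadratic form
$$(\delta_1,\dots,\delta_G,d)\mapsto\mathbb E\sum_gm_{ig}\|\delta_g+Mx_i'd\|^2.\tag{4}$$
Assumptions 1(b)-(c) make $H$ positive definite.

Labels enter (3) only through products of $m_{ig}$ with differences of residuals. Inserting estimated labels there causes misclassification bias. I replace each product with an alternating sum instead.

Fix a smooth $k$ with $k(v)=v$ for $|v|\le1$ and $k(v)=0$ for $|v|\ge2$, and put $k_w(v)=wk(v/w)$. For each group $g$ and periods $t\ne r$, fix a list $S=(t_0,\dots,t_G)$ with $t_0=t$ and $t_g=r$. Define
$$\Psi_{gtr}(u;a,w)=\Delta_S[k_w(\cdot-\omega)](u;a),\qquad\omega=a_{gt}+\sum_{h=1}^Ga_{ht_h}.$$

**Proposition 3** *Suppose $\operatorname{gap}(a)\ge3w>0$ and $u=a_j+v$ with $\max_t|v_t|\le w$. Then*
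$$\Psi_{gtr}(u;a,w)=\mathbb 1\{j=g\}(v_t-v_r).$$

For a unit with small errors, $\Psi_{gtr}$ is exactly what the oracle computes. For a unit with large errors, other terms of (1) become active. By Proposition 1 they keep the mean at zero.

To implement this, compute $\tilde m_i=\tilde m_i(\hat\theta)$ and $\hat u_i=u_i(\hat\beta)$, where $\hat\beta$ is the slope block of $\hat\theta$. Write $a(\theta,\ell)$ for the array with paths $\theta_g+\ell_g\mathbf 1$. Choose the levels and bandwidth $\hat\nu=(\hat\ell,\hat w)$ by
$$\hat\ell_g=\frac{\sum_i\tilde m_{ig}\mathbf 1'\hat u_i/T}{\sum_i\tilde m_{ig}},\qquad\hat w=\frac{\operatorname{gap}(a(\hat\theta,\hat\ell))}4+\Big(\frac1n\sum_i\Big\|M\hat u_i-\sum_g\tilde m_{ig}\hat\theta_g\Big\|^2\Big)^{1/2}.$$
For $\nu=(\ell,w)$, define $U_i(\theta,\nu)$ as in (3), with $R^o_{ig}$ replaced by
$$R_{ig}=M\Big(\frac1T\sum_{r\ne t}\Psi_{gtr}\big(u_i(b);a(\theta,\ell),w\big)\Big)_{t\in[T]}.$$
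Let $\hat H$ be the sample analog of (4) with $\tilde m_{ig}$ in place of $m_{ig}$. The proposed estimator takes one least squares step:
$$\tilde\theta=\hat\theta+\hat H^{-1}\bar U(\hat\theta,\hat\nu).$$

For standard errors, put $\hat J=\partial_\theta\bar\xi(\hat\theta)$, $\hat\Gamma=-\partial_\theta\bar U(\hat\theta,\hat\nu)$ and $\hat V=n^{-1}\sum_i\hat v_i\hat v_i'$, where
$$\hat v_i=\hat H^{-1}U_i(\hat\theta,\hat\nu)-(I-\hat H^{-1}\hat\Gamma)(\hat J^*\hat J)^{-1}\hat J^*\xi_i(\hat\theta).$$

**Theorem 4** *Let Assumptions 1-3 hold.*

*(a) There is a positive definite $V$ such that*
$$\frac{\sqrt n}{\sigma_n}(\tilde\theta-\theta_0)\xrightarrow{d}N(0,V),\qquad\frac{\hat V}{\sigma_n^2}\xrightarrow{p}V.$$

*(b) If $\sigma_n\to0$, at any rate, then*
$$\frac{\sqrt n}{\sigma_n}(\tilde\theta-\hat\theta^o)\xrightarrow{p}0.$$

The limit in part (a) contains no bias term. Part (b) is stated on the scale of the oracle's own standard error, and it covers the group paths as well as the slopes. It applies, for example, when a fraction $1/\log n$ of the sample is misclassified.

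**Corollary 3** *Let Assumptions 1 and 3 hold, and let Assumption 2 hold at every noise level in $[0,\bar\sigma]$, as it does under Proposition 2(b). For $c\ne0$ and $\gamma\in(0,1)$,*
$$\sup_{0<\varsigma\le\bar\sigma}\Big|\,\mathbb P_\varsigma\Big(|c'(\tilde\theta-\theta_0)|\le z_{1-\gamma/2}\sqrt{c'\hat Vc/n}\Big)-(1-\gamma)\Big|\to0,$$
*where $\mathbb P_\varsigma$ is the law with errors $\varsigma e_i$ and $z_{1-\gamma/2}$ is the standard normal quantile.*

The researcher needs no bound on misclassification and need not decide which asymptotic regime applies.

## 5 Conclusion

Under time homogeneity, inference in a grouped panel does not require accurate classification. With $G+1$ periods, the slopes, group paths and shares are generically identified, and misclassification bias can be removed with no asymptotic loss of precision as noise vanishes. With fewer periods, identification can fail.

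The guarantees hold for fixed generic paths and shares. They are not uniform as paths merge or approach the exceptional set. The alternating sums also have $(G+1)!$ terms, and $\operatorname{gap}(\alpha)$ may be small, so oracle precision may require very little noise when $G$ or $T$ is large. I have not studied finite-sample performance. Proposition 1 holds for all paths and all bounded $k$, which makes it a natural starting point for efficient estimation at a fixed noise level and for tests robust to weak separation.

# Appendix

## A Proofs

Three algebraic results, Propositions A.1-A.3, are proved at the end of this section. I use throughout that exponentials with distinct frequencies are linearly independent, and that a nonzero trigonometric polynomial has isolated zeros. Define the $T\times G$ matrices
$$A(s;a)=[e^{\mathrm isa_1},\dots,e^{\mathrm isa_G}],\qquad B(s;a)=\Big[e^{\mathrm isa_1},\frac{e^{\mathrm isa_2}-e^{\mathrm isa_1}}{\mathrm is},\dots,\frac{e^{\mathrm isa_G}-e^{\mathrm isa_1}}{\mathrm is}\Big].$$
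The matrix $B$ extends analytically to $B(0;a)=[\mathbf 1,a_2-a_1,\dots,a_G-a_1]$. If the $Ma_g$ are affinely independent, then $B(0;a)$ has rank $G$. Hence $A(s;a)$ has rank $G$ outside a discrete set of $s$.

**Proof of Proposition 1.** Condition on $x_i$ and $g_i=j$. Then $y_{it}-x_{it}'\beta=a_{jt}+v_t$, where the $v_t$ have a common distribution. The term of (1) indexed by $\rho$ is $\operatorname{sgn}(\rho)k(v_{\rho(0)}+c_\rho)$, with
$$c_\rho=a_{j\rho(0)}+\sum_ha_{h\rho(h)}.$$
Exchanging $\rho(0)$ and $\rho(j)$ reverses the sign. It changes neither $c_\rho$ nor the distribution of $v_{\rho(0)}$. The expectations therefore cancel in pairs. ■

**Proof of Proposition 2.** (a) Let $\mu$ be the law of $x_i$ given $g_i=1$. By Assumption 1(b), the law of $x_i$ given $g_i=g$ has a positive $\mu$-density $p_g$, and $\pi_g(x)\propto\pi_gp_g(x)$.

Fix $x$ and apply Proposition A.1 to the $\varphi_g(\cdot|x)$. This gives nonzero trigonometric polynomials $W_g$, not depending on $(\alpha,\pi)$, such that (2) implies
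$$\sum_g\pi_gp_g(x)W_gP_g=0.\tag{5}$$
Suppose (2) holds with some $P_g\neq0$. Then $W_gP_g\ne0$. Pick one of its frequencies.

In case (a) of Assumption 2, the coefficient $\kappa_h$ of $W_hP_h$ at that frequency is a signed sum of at most $(G+1)!$ coefficients of $W_h$. So $\kappa=(\kappa_h)_h$ is nonzero and belongs to a finite set determined by the $W_h$ alone. By (5), $\sum_h\pi_hp_h(x)\kappa_h=0$. This confines $\pi$ to finitely many proper linear subspaces, which meet the simplex in a null set.

In case (b), equation (5) requires the frequency to occur also in some $W_hP_h$ with $h\ne g$. Then $\langle N,\alpha\rangle$ equals a frequency of $W_h$ minus a frequency of $W_g$. Here $N$ is the difference of the zero-one arrays defining an element of $\Lambda_g(S)$ and an element of $\Lambda_h(S)$. Row $g$ of $N$ sums to one, so $N\ne0$. This confines $\alpha$ to finitely many hyperplanes.

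Thus, for each $x$, the implication fails only on a null set of $(\alpha,\pi)$. The set of failing triples $(x,\alpha,\pi)$ is the projection of a Borel set, because the $P_g$ have finitely many parameters and (2) need only be checked at rational $s$. It is therefore measurable for the completed product measure. Fubini's theorem and the regularity of almost every $\alpha$ give the claim.

(b) The common characteristic function is nonzero near the origin, so (2) gives $\sum_g\pi_g(x)P_g=0$. In case (a), the coefficients of each $P_g$ are integers bounded by $(G+1)!$, and the condition on shares makes them zero. In case (b), the sets $\Lambda_g(S)$ are disjoint because $\operatorname{gap}(\alpha)>0$. ■

**Proof of Theorem 1.** The observable vector $\chi(s|x)=\mathbb E[e^{\mathrm isy_i}\mid x_i=x]$ satisfies
$$\chi(s|x)=\sum_g\pi_g(x)\varphi_g(s|x)e^{\mathrm is(\alpha_g+x'\beta)}.\tag{6}$$
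Let the competing model have parameters $(\alpha^*,\beta^*)$. If it has fewer than $G$ groups, repeat a path. Its own version of (6) puts $\chi(s|x)$ in the span of the vectors $e^{\mathrm is(\alpha_h^*+x'\beta^*)}$.

By Proposition A.3, for almost every $x$ the vectors $M(\alpha_h^*+x'\beta^*)$ are a permutation of the distinct vectors $M(\alpha_g+x'\beta)$. In particular, no path was repeated. Averaging over groups shows that $Mx_i'(\beta^*-\beta)$ is almost surely constant, so $\beta^*=\beta$ by Assumption 1(c). After relabeling, $\alpha_g^*=\alpha_g+c_g\mathbf 1$ for constants $c_g$.

Outside a discrete set of $s$, the $G$ vectors in (6) are linearly independent. Hence
$$\pi_g^*(x)\varphi^*_g(s|x)e^{\mathrm isc_g}=\pi_g(x)\varphi_g(s|x),$$
and continuity extends this to all $s$. Setting $s=0$ gives equal shares. Dividing by them gives equal conditional distributions. ■

**Proof of Corollary 1.** (a) The pseudo-label is an affine function of $Mu_i(b)$, and $Mu_i(\beta)=M\alpha_{g_i}+M\epsilon_i$. Therefore
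$$\tilde m_i(\theta_0)=m_i+LM\epsilon_i\tag{7}$$
for a constant matrix $L$. Multiply by $\mathbb 1\{\hat g_i=h\}$ and take expectations.

(b) Under independence, the conditional law of $y_i$ is the product of the identified marginals. Under spherical symmetry, $\alpha_{gt}+x_t'\beta$ is the unique center of symmetry of an identified marginal. This identifies $\alpha$ and $\varphi_g$. The joint characteristic function of $\epsilon_i$ is then $v\mapsto\varphi_g(\|v\|\mid x)$. ■

**Proof of Theorem 2.** It suffices to treat $T=G$. For $T<G$, append artificial periods with zero regressors, apply the result, and discard those periods. By Fubini's theorem, almost every $\alpha$ has an extension to which the result applies.

For a large integer $p$, let
$$f(u)\propto\int_{u-1}^{u+1}(\sin v/v)^{2p}\,dv.$$
This density is bounded above and below by positive multiples of $(1+|u|)^{-2p}$, and $|f'|\le Cf$. Let $f_\sigma$ be the density of $\epsilon_{it}$. Its characteristic function is supported in $I=[-2p/\sigma,2p/\sigma]$.

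*Step 1: $B(s;\alpha)$ is invertible on $2I$.* Take $\alpha$ with affinely independent $M\alpha_g$, which settles $s=0$. If $G=2$, then $\det A(s;\alpha)=0$ only when $s(\alpha_{11}+\alpha_{22}-\alpha_{12}-\alpha_{21})\in2\pi\mathbb Z$. The claim follows for large $\sigma$.

For $G\ge3$, let $Z=\{a\in\mathbb R^{G\times G}:\det(e^{\mathrm ia_{gt}})=0\}$. By complex conjugation, both $\det(X_{gt})$ and $\det(1/X_{gt})$ vanish at $X_{gt}=e^{\mathrm ia_{gt}}$ when $a\in Z$.

The determinant is an irreducible polynomial. It does not divide $(\prod X_{gt})\det(1/X_{gt})$, because the matrix $X_{gt}=g+t$ is singular while the Cauchy matrix $1/(g+t)$ is not. The common zeros with nonzero entries therefore have complex dimension at most $G^2-2$.

Since $a\mapsto e^{\mathrm ia}$ is locally biholomorphic, $Z$ consists of the real points of a complex analytic set of that dimension. It is thus a countable union of real submanifolds of dimension at most $G^2-2$. The cone $\{a/s:a\in Z,\ s\neq0\}$ is consequently null. For $\alpha$ outside it, $A(s;\alpha)$ is invertible for every real $s\ne0$.

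*Step 2: matching the marginals.* Fix $x$. Put $a^*_g=\alpha_g^*+x'(\beta^*-\beta)$ and $\delta=\|a^*-\alpha\|$. Because $x$ is bounded, $\delta$ is uniformly small when $(\alpha^*,\beta^*)$ is near $(\alpha,\beta)$. Constants below do not depend on $x$. On $2I$, define
$$z(s)=B(s;a^*)^{-1}\frac{A(s;\alpha)-A(s;a^*)}{\mathrm is}\,\pi(x),$$
and set $q_g=z_g$ for $g\ge2$ and $q_1=\mathrm isz_1-\sum_{g\ge2}z_g$. Then
$$A(s;a^*)\big(\pi(x)+q(s)\big)=A(s;\alpha)\pi(x),\qquad\sum_gq_g(0)=0.\tag{8}$$
The function $q$ is smooth, $q(-s)$ is the conjugate of $q(s)$, and its derivatives of order at most $2p$ are $O(\delta)$.

Multiply $q_g$ by an even smooth cutoff that equals one on $I$ and is supported in $2I$. The product is the Fourier transform of a real function $\kappa_g$. Integration by parts gives $|\kappa_g(u)|\le C\delta(1+|u|)^{-2p}$, and hence $|f_\sigma*\kappa_g|\le C\delta f_\sigma$. Define
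$$c_g=\pi_g(x)f_\sigma+f_\sigma*\kappa_g,\qquad h_{gt}(u)=c_g(u-a^*_{gt})-\pi_g(x)f_\sigma(u-\alpha_{gt}).$$
Then $|h_{gt}|\le C\delta f_\sigma$ and $\int h_{gt}=q_g(0)$. By (8), $\sum_gh_{gt}=0$.

*Step 3: matching the joint law.* For $u\in\mathbb R^T$, set
$$F_g(u)=\pi_g(x)\prod_tf_\sigma(u_t-\alpha_{gt})+\Big\{\sum_t\frac{h_{gt}(u_t)}{f_\sigma(u_t)}-(T-1)q_g(0)\Big\}\prod_tf_\sigma(u_t).$$
The first term is bounded below by a positive multiple of $\prod_tf_\sigma(u_t)$, and the expression in braces is $O(\delta)$. So $F_g>0$ for small $\delta$. The sum $\sum_gF_g$ is the true conditional density of $u=y_i-x_i'\beta$. The $t$th marginal of $F_g$ is $c_g(\cdot-a^*_{gt})$.

Draw $(g^*,u)$ given $x$ from the $F_g$, and put $\epsilon^*=u-a^*_{g^*}$. These errors are time homogeneous and all shares are positive. The outcome $y=\alpha^*_{g^*}+x'\beta^*+\epsilon^*$ has the original conditional law. ■

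**Proof of Theorem 3.** Write $\xi_i(\theta;\varsigma)$ for the moment function at noise level $\varsigma$, viewed as a function of $(x_i,g_i,e_i)$. It is bounded. It and its $\theta$-derivative are continuous in $(\theta,\varsigma)$, and the derivative has norm at most $C(1+\|x_i\|)$. Here and below, averages of continuous functions with integrable envelopes converge uniformly on compact sets, by the law of large numbers in separable Banach spaces.

*Consistency.* The criterion converges uniformly on each $\Theta_j$ to $Q(\theta)=\|\mathbb E\xi_i(\theta;\sigma)\|^2$. Suppose $Q(\theta)=0$. Uniqueness of Fourier transforms and continuity in $s$ give, for almost every $x$,
$$D_S\big(\chi(s|x);(\theta_g+x'b)_g,s\big)=0\quad\text{for all }S\text{ and }s.$$
The candidate paths are affinely independent after demeaning. So $\chi(s|x)$ lies in the span of their exponentials outside a discrete set of $s$. As in the proof of Theorem 1, $\theta=\theta_0$ up to labels.

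By Proposition 1, $Q_n(\theta_0)=O_p(1/n)$. Thus, with probability approaching one, $\hat\jmath$ equals the first $j$ with $\theta_0\in\Theta_j$. The point $\theta_0$ is interior to $\Theta_{j+1}$, and uniform convergence gives $\hat\theta\xrightarrow{p}\theta_0$.

*Rank.* Let $J=\mathbb E\partial_\theta\xi_i(\theta_0;\sigma)$, and suppose $J(\delta_1,\dots,\delta_G,d)=0$. Put $v_g=\delta_g+x'd$. At $\theta_0+\tau(\delta,d)$, the conditional mean of the determinant is a smooth nonzero multiple of
$$\sum_g\pi_g(x)\varphi_g(s|x)\,D_S\big(e^{\mathrm is\alpha_g};(\alpha_h+\tau v_h)_h,s\big).$$
This vanishes at $\tau=0$. In its derivative there, the $g$th determinant keeps two equal columns unless the column of group $g$ is differentiated. The derivative is therefore
$$-\mathrm is\sum_g\pi_g(x)\varphi_g(s|x)P_g(s),\qquad P_g(s)=D_S\big((v_{gt}e^{\mathrm is\alpha_{gt}})_t;\alpha,s\big).$$
It vanishes for all $s$ and almost every $x$. The frequencies of $P_g$ lie in $\Lambda_g(S)$, so Assumption 2(b) gives $P_g=0$.

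Because $\operatorname{gap}(\alpha)>0$, distinct maps $h:S\to[G]$ give distinct frequencies. An onto map with $h(t)=h(r)=g$ has coefficient $\pm(v_{gt}-v_{gr})$ in $P_g$. Varying $S$ yields $\delta_g+Mx_i'd=0$ almost surely. Assumption 1(c) gives $d=0$ and $\delta_g=0$, so $J$ is injective.

*Expansion.* Since $\xi_i(\theta_0;0)=0$, the ratio $\zeta_i(\varsigma)=\xi_i(\theta_0;\varsigma)/\varsigma$ extends continuously to $\varsigma=0$, with $\|\zeta_i(\varsigma)\|\le C\|e_i\|$. It has mean zero by Proposition 1 and dominated convergence. Also $\mathbb E\|\zeta_i(\sigma_n)-\zeta_i(\sigma)\|^2\to0$. Hence
$$\sqrt n\,\bar\xi(\theta_0)/\sigma_n=n^{-1/2}\sum_i\zeta_i(\sigma)+o_p(1).$$
The first-order condition is $\hat J^*\bar\xi(\hat\theta)=0$, where $\hat J\xrightarrow{p}J$ and $\bar\xi(\hat\theta)=\bar\xi(\theta_0)+(J+o_p(1))(\hat\theta-\theta_0)$. Solving gives the claim with $\lambda_i=-(J^*J)^{-1}J^*\zeta_i(\sigma)$. ■

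**Proof of Corollary 2.** Near $\theta_0$, the map $\tilde m_i(\theta)$ is smooth, with derivative bounded by $C(1+\|x_i\|+\|e_i\|)$. Expand around $\theta_0$, then apply Corollary 1(a), Theorem 3 and the central limit theorem. ■

**Proof of Proposition 3.** In the term indexed by $\rho$, the argument of $k_w$ is $v_{\rho(0)}+\langle N,a\rangle$, where $N$ is the difference of two zero-one arrays. The first assigns period $\rho(0)$ to group $j$ and period $\rho(h)$ to group $h$. The second assigns $t$ to $g$ and $t_h$ to $h$. Each column of $N$ sums to zero.

If $N\ne0$, the argument has modulus at least $3w-w=2w$, so the term vanishes. The case $N=0$ occurs exactly when $j=g$, $\rho(h)=t_h$ for all groups $h\neq g$, and $\{\rho(0),\rho(g)\}=\{t,r\}$. The two such terms are $v_t$ and $-v_r$. ■

**Proof of Theorem 4.** *Step 1: preliminary quantities.* Time homogeneity gives $\mathbb E[Me_i\mid x_i,g_i]=0$. By (7), Theorem 3 and the uniform law of large numbers,
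$$\hat H\xrightarrow{p}H,\qquad n^{-1}\sum_i\tilde m_{ig}\xrightarrow{p}\pi_g,\qquad\hat\nu\xrightarrow{p}\nu_*=(\ell_*,w_*),$$
where $\nu_*$ is constant. If $\sigma=0$, then $a(\theta_0,\ell_*)=\alpha$ and $w_*=\operatorname{gap}(\alpha)/4>0$.

If $\sigma>0$, the residual in the second term of $\hat w$, evaluated at $\theta_0$, is the projection of $\epsilon_i$ on a subspace of dimension $T-G\ge1$. It is nondegenerate because $e_i$ has a density. So $w_*>0$ in this case too.

*Step 2: expansion.* Write $U_i(\theta,\nu;\varsigma)$ for the score at noise level $\varsigma$. Near $\nu_*$, its $\theta$-derivative is continuous and bounded by $C(1+\|x_i\|)^2$. With $\Gamma=-\mathbb E\partial_\theta U_i(\theta_0,\nu_*;\sigma)$, it follows that $\hat\Gamma\xrightarrow{p}\Gamma$ and
$$\bar U(\hat\theta,\hat\nu)=\bar U(\theta_0,\hat\nu)-(\Gamma+o_p(1))(\hat\theta-\theta_0).$$

At $\varsigma=0$ the pairs in the proof of Proposition 1 cancel exactly, so $U_i(\theta_0,\nu;0)=0$. Define
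$$\eta_i(\nu,\varsigma)=\frac{U_i(\theta_0,\nu;\varsigma)}{\varsigma}=\int_0^1(\partial_\varsigma U_i)(\theta_0,\nu;r\varsigma)\,dr.$$
The integral extends $\eta_i$ continuously to $\varsigma=0$. By Proposition 1, $\eta_i$ has mean zero for every $\nu$. Both $\eta_i$ and its $\nu$-derivative are bounded by $L_i=C(1+\|x_i\|)\|e_i\|$, and $\mathbb EL_i^2<\infty$.

The maximal inequality for Lipschitz parametric classes (van der Vaart, 1998, Example 19.7 and Corollary 19.35) gives, for all $n$ and all small $\delta$,
$$\mathbb E\sup_{\|\nu-\nu_*\|\le\delta}\Big\|\frac1{\sqrt n}\sum_i\{\eta_i(\nu,\sigma_n)-\eta_i(\nu_*,\sigma_n)\}\Big\|\le C\delta(\mathbb EL_i^2)^{1/2}.$$
Also $\eta_i(\nu_*,\sigma_n)\to\eta_i(\nu_*,\sigma)$ in mean square. Combining these facts with Theorem 3,
$$\frac{\sqrt n}{\sigma_n}(\tilde\theta-\theta_0)=\frac1{\sqrt n}\sum_iv_i+o_p(1),\qquad v_i=(I-H^{-1}\Gamma)\lambda_i+H^{-1}\eta_i(\nu_*,\sigma).\tag{9}$$
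Asymptotic normality follows, with $V=\mathbb Ev_iv_i'$.

*Step 3: variance estimation.* Replacing $\hat\theta$ by $\theta_0$ changes $\xi_i/\sigma_n$ and $U_i/\sigma_n$ by at most $C(1+\|x_i\|)^2\|\hat\theta-\theta_0\|/\sigma_n$. Replacing $\hat\nu$ by $\nu_*$ changes $\eta_i$ by at most $L_i\|\hat\nu-\nu_*\|$. These bounds, the fourth moments, and the mean-square continuity of $\zeta_i$ and $\eta_i$ give $n^{-1}\sum_i\|\hat v_i/\sigma_n-v_i\|^2\xrightarrow{p}0$. Hence $\hat V/\sigma_n^2\xrightarrow{p}V$.

*Step 4: the case $\sigma=0$.* Fix $(x_i,g_i,e_i)$. Since $\operatorname{gap}(\alpha)=4w_*$, Proposition 3 shows that $U_i(\theta,\nu_*;\varsigma)$ equals the oracle score for all $(\theta,\varsigma)$ near $(\theta_0,0)$. Their derivatives at that point agree. Consequently,
$$\Gamma=H,\qquad\eta_i(\nu_*,0)=(m_{i1}Me_i,\dots,m_{iG}Me_i,\ x_iMe_i).$$
So $v_i=H^{-1}\eta_i(\nu_*,0)$ in (9). This is also the influence function of $\sqrt n(\hat\theta^o-\theta_0)/\sigma_n$, which proves (b).

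The variance of $\eta_i(\nu_*,0)$ in a direction $(\delta,d)\ne0$ is $\mathbb E[\{(\delta_{g_i}+Mx_i'd)'e_i\}^2]$. It is positive because $H$ is positive definite and $e_i$ has a conditional density. Thus $V$ is positive definite.

*Step 5: nonsingularity when $\sigma>0$.* Here $\sigma v_i=F(y_i,x_i)$ for a function $F$ that is continuous in $y$. If $c'Vc=0$, positivity of the density gives $c'F(y,x)=0$ for all $y$ and almost every $x$.

Let $\mathbb E_\theta$ denote expectation when the data are generated at $\theta$, holding fixed the path levels and the law of $(x_i,g_i,\epsilon_i)$. Proposition 1 gives $\mathbb E_\theta\xi_i(\theta)=0$ and $\mathbb E_\theta U_i(\theta,\nu_*)=0$. Differentiating these identities at $\theta_0$ shows that $\mathbb E_\theta\xi_i(\theta_0)$ and $\mathbb E_\theta U_i(\theta_0,\nu_*)$ have derivatives $-J$ and $\Gamma$. The derivative of $\mathbb E_\theta F$ is therefore $(I-H^{-1}\Gamma)+H^{-1}\Gamma=I$. Since $c'\mathbb E_\theta F=0$ for all $\theta$, it follows that $c=0$. ■

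**Proof of Corollary 3.** Otherwise there is a sequence of sample sizes and noise levels along which the coverage error stays away from zero. Along a subsequence the noise levels converge in $[0,\bar\sigma]$. This contradicts Theorem 4(a). ■

**Proposition A.1** *For any characteristic functions $\varphi_1,\dots,\varphi_G$, there are nonzero trigonometric polynomials $W_1,\dots,W_G$ such that, for all trigonometric polynomials $P_g$,*
$$\sum_g\varphi_gP_g=0\quad\Longrightarrow\quad\sum_gW_gP_g=0.$$

**Proof of Proposition A.1.** Trigonometric polynomials form an integral domain. Let $\mathbb F$ be its field of fractions. Let $\mathcal L\subset\mathbb F^G$ be the $\mathbb F$-span of all vectors $(P_g)_g$ with $\sum_g\varphi_gP_g=0$.

No coordinate vector belongs to $\mathcal L$. Otherwise, clearing denominators would give $P\varphi_g=0$ for some $P\ne0$, which is impossible because $\varphi_g$ is nonzero near the origin.

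For each $g$, the vectors in the annihilator of $\mathcal L$ whose $g$th coordinate is zero therefore form a proper subspace of that annihilator. A vector space over an infinite field is not a finite union of proper subspaces. So some element of the annihilator has no zero coordinate. Clearing its denominators gives $(W_g)_g$. ■

**Proposition A.2** *Let $T\ge G+1$, $\operatorname{gap}(a)>0$ and $v\in\mathbb R^T$. If $D_S(e^{\mathrm isv};a,s)=0$ for all $S$ and $s$, then $Mv=Ma_g$ for some $g$.*

**Proof of Proposition A.2.** Fix $S$. For $t\in S$, let $\mathcal B_t$ be the set of bijections $[G]\to S\setminus\{t\}$. Let $E_\rho$ be the array with ones at the positions $(h,\rho(h))$ and zeros elsewhere.

The determinant has one signed term for each pair $(t,\rho)$ with $\rho\in\mathcal B_t$. Its frequency is $v_t+\langle E_\rho,a\rangle$. Terms with the same $t$ have distinct frequencies because $\operatorname{gap}(a)>0$. So every term $(t,\rho)$ has a *partner* $(r,\tau)$, with $r\ne t$, the same frequency and the opposite sign.

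Fix $t$. Let $C_r$ be the set of $\rho\in\mathcal B_t$ that have a partner of the form $(r,\tau)$. Any such pair satisfies $\langle E_\rho-E_\tau,a\rangle=v_r-v_t$. The difference between two such arrays $E_\rho-E_\tau$ has zero column sums and entries in $\{-2,\dots,2\}$, so it is zero. Thus $N_r=E_\rho-E_\tau$ is the same for all $\rho\in C_r$.

Column $r$ of $N_r$ equals column $r$ of $E_\rho$. Hence there is a group $g_r$ with
$$C_r\subset\{\rho\in\mathcal B_t:\rho(g_r)=r\},$$
a set of size $(G-1)!$. The $G$ sets $C_r$ cover $\mathcal B_t$, which has $G!$ elements. The inclusions are therefore equalities and the sets are disjoint. If $g_r\neq g_{r'}$, some $\rho$ would belong to both $C_r$ and $C_{r'}$. So all $g_r$ equal a single $g$.

I claim that the partner $\tau$ of $\rho\in C_r$ agrees with $\rho$, except that $\tau(g)=t$. If $G=2$, this is the only element of $\mathcal B_r$ with the opposite sign. If $G\ge3$ and $h\ne g$, then $\rho(h)$ takes at least two values on $C_r$, so row $h$ of $N_r$ has no positive entry. That row sums to zero and must vanish. Thus $\tau(h)=\rho(h)$, which proves the claim.

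It follows that $v_r-v_t=a_{gr}-a_{gt}$ for all $r\in S$. So $v-a_g$ is constant on $S$.

Finally, $\operatorname{gap}(a)>0$ implies that, for $g\ne h$, the vector $a_g-a_h$ takes distinct values in distinct periods. Two lists sharing at least two periods therefore select the same $g$. Any two lists are connected by replacing one period at a time, so $v-a_g$ is constant on $[T]$. ■

**Proposition A.3** *Let $T\ge G+1$ and let $a$ be regular. Fix $x$ at which Assumption 2(a) holds, and put $\chi(s)=\sum_g\pi_g(x)\varphi_g(s|x)e^{\mathrm isa_g}$. Let $a^*$ be any $G\times T$ array. If $\chi(s)$ lies in the column space of $A(s;a^*)$ outside a discrete set of $s$, then the $Ma_h^*$ are a permutation of the $Ma_g$.*

**Proof of Proposition A.3.** Let $d\le G$ be the maximal rank of $A(s;a^*)$. Choose $d$ columns that attain it. By analyticity, they do so outside a discrete set.

Append $\chi(s)$ to these columns. Every minor of order $d+1$ vanishes outside a discrete set, and hence everywhere. Each such minor has the form (2), where $P_g$ is the corresponding minor with $e^{\mathrm isa_g}$ in place of $\chi(s)$. Since $P_g$ is a sum of $(d+1)!$ terms $\pm e^{\mathrm i\lambda s}$, Assumption 2(a) gives $P_g=0$.

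Outside a discrete set, every column of $A(s;a)$ therefore lies in the column space of $A(s;a^*)$. The former matrix has rank $G$, so $d=G$ and the two column spaces coincide. Consequently $D_S(e^{\mathrm isa_h^*};a,s)=0$ for all $h$, $S$ and $s$.

By Proposition A.2, each $Ma_h^*$ equals some $Ma_g$. No $g$ occurs twice, since two columns of $A(s;a^*)$ would then be proportional. ■

## B Group-Specific Slopes

Consider $y_i=\alpha_{g_i}+x_i'\beta_{g_i}+\epsilon_i$. Given $x_i=x$, this is the earlier model with paths $a_g(x)=\alpha_g+x'\beta_g$. Let $\theta=(\theta_g,b_g)_{g\in[G]}$, and define $\hat\theta$ as in Section 4.1 using the determinant $D_S(e^{\mathrm isy_i};(\theta_g+x_i'b_g)_g,s)$.

**Theorem B.1** *Let $T\ge G+1$, let Assumption 1 hold, and let $x_i$ have a Lebesgue density. Fix the slopes and the conditional law of $(x_i,\epsilon_i)$ given $g_i$. For almost every $(\alpha,\pi)$, the parameter $\theta_0=(M\alpha_g,\beta_g)_g$ is identified up to labels. If Assumption 3 also holds with $\sigma_n=\sigma>0$, then $\hat\theta$ satisfies the expansion in Theorem 3.*

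**Proof of Theorem B.1.** At each $x$, the array $a(x)$ is a translate of $\alpha$. The proof of Proposition 2(a) therefore shows that, for almost every $(\alpha,\pi)$, Assumption 2 holds with $a(x)$ in place of $\alpha$ at almost every $x$. Take $\alpha$ itself to be regular as well.

For an observationally equivalent $\theta$, Proposition A.3 gives, at almost every $x$, a permutation $\rho$ such that
$$\theta_h+Mx'b_h=M\alpha_{\rho(h)}+Mx'\beta_{\rho(h)}\quad\text{for all }h.$$
One permutation works on a set of positive Lebesgue measure. Both sides are affine in $x$, so they agree everywhere. Hence $\theta_h=M\alpha_{\rho(h)}$ and $b_h=\beta_{\rho(h)}$.

For $\theta\in\Theta_j$, the squared volume of the simplex with vertices $\theta_g+Mx'b_g$ is a polynomial in $x$ that is positive at $x=0$. It is therefore nonzero almost everywhere, and the consistency argument of Theorem 3 applies. The rank argument, with $a(x)$ in place of $\alpha$, gives $\delta_g+Mx_i'd_g=0$ almost surely for each $g$. Thus $\delta_g=0$ and $d_g=0$. The expansion step is unchanged. ■
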